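\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\AK}{\mathcal{A}_K}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SA}{\mathrm{SA}}
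\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Convex Hierarchies in Low-Rank Discrete Quadratic Optimization:\\
Logarithmically Many Levels Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the Sherali--Adams and sum-of-squares hierarchies converge when a positive semi-definite quadratic form of rank $r$ is maximized over the $K$-th roots of unity. We show that the Sherali--Adams linear program is \emph{exact} at level $\widetilde{\OO}(r)\log(n\kappa)$, where $n$ is the number of variables, $\kappa$ is the ratio of the largest to the smallest nonzero diagonal entry, and $\widetilde{\OO}$ hides a factor $\log^3 r$. No general position, uniqueness or eigengap assumption is needed. For all $n$ and $\kappa$, level $\widetilde{\OO}(r)\log(r/\varepsilon)$ has relative error at most $\varepsilon$. Earlier bounds require about $n/2$ levels for exactness, and polynomially many levels in $1/\varepsilon$ for approximation. We then prove that, for every $r$ above an absolute constant, even the sum-of-squares hierarchy needs $\Omega(r\log n)$ levels for exactness when $\kappa$ is polynomial, and $\Omega(r\log(1/\varepsilon))$ levels for small error $\varepsilon$. Both upper bounds are therefore optimal up to the factor $\log^3 r$. As a consequence, no polynomial-size semidefinite relaxation is exact on all objectives of a certain fixed rank, although enumeration solves these instances in polynomial time.
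\end{abstract}

\section{Introduction}

Maximizing a quadratic form over a finite alphabet is a standard model for graph partitioning, sequence detection and spin systems. Two kinds of methods for it come with guarantees. Convex relaxations apply to every instance but are generally inexact. Geometric enumeration is exact but is efficient only when the objective has low rank. In this work, we determine how convex relaxations perform on the instances for which enumeration was designed.

Let $\bQ\in\CC^{n\times n}$ be Hermitian and positive semi-definite (PSD), and let $K\ge2$ be fixed. The problem is
\begin{equation}\label{eq:problem}
\OPT(\bQ):=\max_{\bz\in\AK^n}\bz^\dagger\bQ\bz,
\qquad \AK:=\{a\in\CC: a^K=1\}.
\end{equation}
If $\bQ$ has rank $r$, a maximizer is found among $\OO(n^{2r-1})$ candidates for fixed $r$, one for each cell of a hyperplane arrangement \cite{AFLS01,FFL05,KK14}. Stevens, Liao, Su, Hadjidimoulas, Li and Kyrillidis \cite{SLS26} develop this approach for all $K$, extend it to perturbed matrices, and compare it experimentally with semidefinite programming (SDP).

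Their comparison raises a theoretical question: does a convex relaxation benefit from low rank without being told about it? The basic SDP guarantees only a constant factor \cite{GW95,SZY07}. Relaxations can be tightened systematically through the Sherali--Adams \cite{SA90} and sum-of-squares \cite{Las01,Par00} hierarchies, whose level $d$ has size $n^{\OO(d)}$. For general quadratics, however, exactness takes about $n/2$ levels.

We show that for fixed rank the right number of levels is \emph{logarithmic}. The logarithm comes from binary search. The objective depends on $\bz$ only through a point $\bp(\bz)\in\CC^r$. If $\bz$ is nearly optimal, a typical coordinate of $\bz$ reveals on which side of a decision boundary this point lies, so a few coordinates suffice to halve the uncertainty about it. We convert this search into an exact certificate of optimality. Conversely, we show that low-degree certificates cannot search faster.

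\subsection{Contributions}

We prove the following results. Constants may depend on $K$.
\begin{enumerate}
\item \emph{Exactness at a logarithmic level.} Sherali--Adams, and hence sum-of-squares, solves \eqref{eq:problem} exactly at level $\OO(r\log^3(2r)\log(2n\kappa))$ (Theorem~\ref{thm:upper}). The bound depends on $\bQ$ only through its rank and its diagonal. It is $\OO(\log n)$ for every correlation matrix of fixed rank, regardless of ties and near-ties among solutions.
\item \emph{Exponential convergence, uniformly in $n$.} Level $\OO(r\log^3(2r)\log(2r/\varepsilon))$ has relative error at most $\varepsilon$ on every rank-$r$ instance (Corollary~\ref{cor:rate}). For sum-of-squares, the guarantee is stable under perturbation (Corollary~\ref{cor:noise}).
\item \emph{A matching lower bound.} For $r\ge131$, there are rank-$r$ instances with $\kappa\le n^{\OO(1)}$ on which sum-of-squares has relative error at least $n^{-\OO(1)}$ after $\Omega(r\log n)$ levels (Theorem~\ref{thm:lower}).
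\item \emph{Separation of enumeration from semidefinite programming.} No polynomial-size SDP relaxation is exact for all binary objectives of rank $131$ (Corollary~\ref{cor:xc}).
\end{enumerate}
These are statements about the strength of relaxations; they do not give a faster algorithm than enumeration. We have not optimized constants, and we leave open whether the factor $\log^3 r$ and the dependence on $\kappa$ can be removed.

\subsection{Related Works}

Fawzi, Saunderson and Parrilo \cite{FSP16} proved that sum-of-squares is exact for binary quadratics at level $\lceil n/2\rceil$, which is tight \cite{Gri01,Lau03}. Al-Sulami, Fawzi and Sun \cite{AFS25} obtained $\lfloor n/2\rfloor+1$ levels over the roots of unity. We know of no previous sublinear bound for general fixed rank. In continuous polynomial optimization, finite and exponential convergence are known under non-degeneracy conditions \cite{Nie14,BR23}, with rates that depend on the instance. For enumeration, the exponent must grow linearly with the rank under the Exponential Time Hypothesis; see \cite{DFG26} and the concurrent works cited there.

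Closest to our upper bound is the conditioning method of Barak, Raghavendra and Steurer \cite{BRS11} and Guruswami and Sinop \cite{GS11}; see also \cite{BKS14,AHRS25}. It gives error $\varepsilon$ after $r\cdot\mathrm{poly}(1/\varepsilon)$ levels and does not yield exactness. It covers indefinite matrices of low threshold rank, which we do not treat. For low-rank PSD objectives, we improve the dependence on $\varepsilon$ exponentially and need only a linear program.

Our proofs use several known ideas. The correspondence between query algorithms and certificates is described in \cite{KLW15}. Quadratic margin inequalities for low-rank maximization appear in \cite{SM26}. Sampling from a shrinking band around a decision boundary comes from margin-based active learning \cite{BBZ07,ABL17}, and our sampling lemma adapts the PAC-Bayesian margin argument \cite{LS02,McA03}. The lower bound combines the Grigoriev--Laurent pseudo-expectation \cite{Gri01,Lau03} with an approximation lemma for polynomials on sorted inputs. That lemma is in the spirit of lower bounds for ordered search \cite{Amb99,BV23}, but must handle vector-valued polynomials with exponentially small error.

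\section{Preliminaries}

\subsection{Notation}
We identify $\CC^r$ with $\RR^{2r}$ and write $\langle\bx,\by\rangle=\mathrm{Re}(\bx^\dagger\by)$. Factor $\bQ=\bV\bV^\dagger$ with $\bV\in\CC^{n\times r}$, let $\bv_i$ be the $i$-th column of $\bV^\dagger$, and put
\[
\bp(\bz)=\sum_i z_i\bv_i,\qquad w_i=\norm{\bv_i}=\sqrt{Q_{ii}},\qquad w(S)=\sum_{i\in S}w_i,\qquad W=w([n]).
\]
Coordinates with $w_i=0$ do not affect the objective and are discarded. We set $\kappa=\max_i w_i^2/\min_i w_i^2$. We allow arbitrary local fields $h_i:\AK\to\RR$, so the objective and its deficit are
\[
f(\bz)=\norm{\bp(\bz)}^2+\sum_i h_i(z_i),\qquad F(\bz)=\OPT-f(\bz)\ge0,
\]
where $\OPT=\max f$. Problem \eqref{eq:problem} is the case $h_i=0$.

\subsection{The two hierarchies}\label{sec:hier}
A \emph{$d$-junta} is a function on $\AK^n$ that depends on at most $d$ coordinates. Let $\JJ_d$ be the cone of sums of nonnegative $d$-juntas. Let $\Sigma_d$ be the cone of sums of functions $|g|^2$, where $g$ is a complex linear combination of $d$-juntas. In dual form, the values of the two hierarchies are
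\[
\SA_d=\inf\{\gamma:\gamma-f\in\JJ_d\},\qquad \SOS_d=\inf\{\gamma:\gamma-f\in\Sigma_d\}.
\]
Since $\JJ_d\subseteq\Sigma_d$, we have $\OPT\le\SOS_d\le\SA_d$. Measuring the level by total degree in $\bz$ and $\bar\bz$ instead changes it by a factor of at most $\lfloor K/2\rfloor$.

We write $g\le_d h$ if $h-g\in\JJ_d$, and use two rules to derive such inequalities.

\medskip\noindent\textbf{Separable functions.} A nonnegative function of the form $\sum_i g_i(z_i)$ lies in $\JJ_1$. To see this, subtract from each $g_i$ its minimum; the remaining constant is nonnegative.

\medskip\noindent\textbf{Query algorithms.} A query algorithm of \emph{depth} $D$ adaptively reads at most $D$ coordinates of $\bz$, using coins with finitely many outcomes. It knows the instance and has unbounded computational power. A \emph{run} $\omega$ consists of the coins and the values read. Its probability $P_\omega(\bz)$ is a nonnegative $D$-junta, and $\sum_\omega P_\omega=1$. For functions $g_\omega$ indexed by runs, $\EE\, g_\omega$ denotes the function $\sum_\omega P_\omega g_\omega$. Since $\JJ_D\cdot\JJ_a\subseteq\JJ_{D+a}$,
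\begin{equation}\label{eq:average}
g_\omega\le_a h_\omega\ \text{ for every run }\omega\qquad\Longrightarrow\qquad \EE\, g_\omega\le_{D+a}\EE\, h_\omega .
\end{equation}

\subsection{Reformulation through separable losses}
For a guess $\bc\in\CC^r$ of the point $\bp(\bz)$, define the \emph{loss}
\begin{equation}\label{eq:loss}
L_{\bc}(\bz)=F(\bz)+\norm{\bp(\bz)-\bc}^2
=\OPT+\norm{\bc}^2-\sum_i\bigl(2\langle\bc,z_i\bv_i\rangle+h_i(z_i)\bigr).
\end{equation}
It is nonnegative and separable, so $L_{\bc}\in\JJ_1$. Let $\bz(\bc)$ be a fixed minimizer of $L_{\bc}$. Without fields, this is the nearest-root decision rule of \cite{SLS26}. With $s(\bc)=L_{\bc}(\bz(\bc))\ge0$, we have
\[
L_{\bc}(\bz)=s(\bc)+\sum_i\ell_{\bc,i}(z_i),\qquad
\ell_{\bc,i}(a)=\max_{a'\in\AK}\bigl(2\langle\bc,(a'-a)\bv_i\rangle+h_i(a')-h_i(a)\bigr)\ge0 .
\]
For all $\bc,\bx\in\CC^r$,
\begin{align}
|\ell_{\bc,i}(a)-\ell_{\bx,i}(a)|&\le4|\bv_i^\dagger(\bc-\bx)|\le4w_i\norm{\bc-\bx},\label{eq:lip}\\
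L_{\bc}&\le_1 2L_{\bx}+2\norm{\bc-\bx}^2.\label{eq:triangle}
\end{align}
The first bound holds because $|a'-a|\le2$. The second holds pointwise by \eqref{eq:loss}, and both of its sides are separable.

\subsection{Decision boundaries and margins}
The \emph{margin} of coordinate $i$ at $\bc$, and the \emph{band} of width $t\ge 0$ at $\bc$, are
\[
\mu_i(\bc)=\frac1{w_i}\min_{a\ne z_i(\bc)}\ell_{\bc,i}(a),\qquad \BB_t(\bc)=\{i:\mu_i(\bc)\le t\}.
\]
Decision boundaries cannot accumulate near a good guess, since we could otherwise improve on $\OPT$ by crossing many of them at once. The following lemma, proved in Appendix~\ref{app:aux}, quantifies this.

\begin{lemma}[Band weight]\label{lem:band}
For all $\bc$ and $t\ge0$, $w(\BB_t(\bc))\le4K^2rt+2K\sqrt{r\,s(\bc)}$. In particular, $w(\BB_t(\bc))\le5K^2rt$ if $s(\bc)\le rt^2$.
\end{lemma}

\subsection{Warm-Up: Exact Rank-1 Certificate}
Let $K=2$ and $\bQ=\mathbf{q}\mathbf{q}^\top$ with $\mathbf{q}$ real. Then
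\[
F(\bz)=4\sum_{i<j}|q_iq_j|\,\ind[z_iz_j\ne\mathrm{sign}(q_iq_j)]\in\JJ_2 .
\]
Here one coordinate of an optimal $\bz$ identifies $\bp(\bz)$, and the certificate charges the coordinates that disagree with it. At higher rank there may be $n^{\Omega(r)}$ optimal solutions, and every term of an exact certificate must vanish on all of them.

\section{Exact Rank-$r$ Certificates}\label{sec:upper}

Fix a resolution $\delta\in(0,W]$ and define
\[
J=\lceil\log_2(2W/\delta)\rceil,\qquad \eta=\delta\sum_{i:\,w_i<\delta}w_i .
\]
We construct two query algorithms. The first finds a guess whose loss is within a factor $\Gamma$ of the loss of any other guess. The second improves any guess by that factor, up to a multiple of $F$. When the two guarantees are added, the losses cancel and a certificate for $F$ remains.

\medskip\noindent\textbf{Halving the search radius.} For $\rho>0$, let $T_\rho$ be the set of integer powers of two in the interval $[\rho/(3200K\sqrt r),\,2\rho]$. The part of the loss of $\bx$ that is visible at scale $t$ is
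\[
\Lambda_{\bx,t}(\bz)=t\sum_i w_i\,\ind[\ell_{\bx,i}(z_i)\ge tw_i].
\]
Algorithm~\ref{alg:halve} estimates these quantities on nearby bands and returns the best-scoring guess.

\begin{algorithm}[t]
\caption{$\textsc{Halve}(\bc,\rho)$.}\label{alg:halve}
\begin{algorithmic}[1]
\STATE $\mathcal{C}\leftarrow\{\bx:\norm{\bx-\bc}\le\rho,\ s(\bx)\le\rho^2/100\}$. If $\mathcal{C}=\emptyset$, return $\bc$.
\FOR{$t\in T_\rho$}
\STATE Draw $S_t\subseteq\BB_{1920t}(\bc)$ with weights $\hat w_{t,i}$ by Lemma~\ref{lem:sample}, and read $z_i$ for $i\in S_t$.
\ENDFOR
\RETURN a minimizer over $\mathcal{C}$ of $R(\bx)=\sum_{t\in T_\rho}t\sum_{i\in S_t}\hat w_{t,i}\,\ind[\ell_{\bx,i}(z_i)\ge tw_i]$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Halving]\label{lem:halve}
$\textsc{Halve}(\bc,\rho)$ has depth $D_0=\OO(r\log^3(2r))$, and its output satisfies $\norm{\bc^+-\bc}\le\rho$. For every $\bx$ with $\norm{\bx-\bc}\le\rho$ and $s(\bx)\le\rho^2/100$,
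\[
\rho^2\Pr\bigl[\norm{\bc^+-\bx}>\rho/2\bigr]\le_{D_0}10240\sum_{t\in T_\rho}\Lambda_{\bx,t}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Two distant guesses in $\mathcal{C}$ prescribe different labels, with a margin, on a set of substantial weight. We draw only samples that witness this for all pairs at once. The algorithm can then lose track of $\bx$ only by reading coordinates that contradict $\bx$. In particular, it never fails when $L_{\bx}(\bz)=0$. The full proof is in Appendix~\ref{app:halve}.
\end{proof}

\begin{lemma}[Localization]\label{lem:local}
There are a number $1\le\Gamma=\OO(\log(2r))$ and a query algorithm of depth $D_1=\OO(Jr\log^3(2r))$ whose output $\hat\bc$ satisfies, for every $\bx\in\CC^r$,
\[
\EE\, L_{\hat\bc}\le_{D_1+1}\Gamma\,(L_{\bx}+\eta).
\]
\end{lemma}

\begin{proof}[Proof sketch]
We halve the radius $J$ times and then read all undecided coordinates of weight at least $\delta$. A failure at radius $\rho$ costs $\OO(\rho^2)$ and is charged to the scales in $T_\rho$. Each scale is charged $\OO(\log(2r))$ times, so $\Gamma$ is independent of $J$. The full proof is in Appendix~\ref{app:local}.
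\end{proof}

\noindent\textbf{Refining a guess.} The second algorithm samples all scales in a single round.

\begin{lemma}[Refinement]\label{lem:refine}
For every $\Gamma\ge1$ there are positive integers $M,D_2=\OO(\Gamma rJ)$ with the following property. For every $\bc$, some query algorithm of depth $D_2$ has an output $\bx$ with
\[
\EE\, L_{\bx}\le_{D_2+1}\Bigl(1+\frac1M\Bigr)F+\frac{L_{\bc}+\eta}{\Gamma}.
\]
\end{lemma}

\begin{proof}[Proof sketch]
We estimate $\bp(\bz)-\bp(\bz(\bc))$ by sampling each coordinate with probability roughly proportional to $w_i/\mu_i(\bc)$. The variance is controlled by $L_{\bc}$, and Lemma~\ref{lem:band} bounds the normalizing constant by $\OO(r)$ per scale. The full proof is in Appendix~\ref{app:refine}.
\end{proof}

\begin{theorem}[Rank-$r$ exactness]\label{thm:upper}
Let $\bQ$ be PSD of rank $r\ge1$, with arbitrary local fields, and let $0<\delta\le W$. There is $d=\OO(r\log^3(2r)\log(2W/\delta))$ such that
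\[
\OPT\le\SOS_d\le\SA_d\le\OPT+2\delta\sum_{i:\,w_i<\delta}w_i .
\]
In particular, $\SA_d=\SOS_d=\OPT$ for some $d=\OO(r\log^3(2r)\log(2n\kappa))$.
\end{theorem}

\begin{proof}
Run the localization algorithm to obtain $\hat\bc$, and refine $\hat\bc$ to obtain $\bx$. Let $A=\EE\, L_{\hat\bc}$ and $A'=\EE\, L_{\bx}$. These are fixed functions of $\bz$. Put $d=2D_1+D_2+1$.

Lemma~\ref{lem:local} gives $A/\Gamma\le_{D_1+1}L_{\bx}+\eta$ for every possible value of $\bx$. We average this inequality over the runs of the combined algorithm, and we average Lemma~\ref{lem:refine} over the runs of the localization algorithm. By \eqref{eq:average},
\[
\frac A\Gamma\le_d A'+\eta,\qquad A'\le_d\Bigl(1+\frac1M\Bigr)F+\frac{A+\eta}{\Gamma}.
\]
Adding the two shows that $(1+1/M)F+(1+1/\Gamma)\eta\in\JJ_d$. Hence $F+2\eta\in\JJ_d$, which is the first claim. For the second, take $\delta=\min_iw_i$. Then $\eta=0$ and $W/\delta\le n\sqrt\kappa$.
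\end{proof}

The argument is not circular. We use $F\ge0$ only to establish numerical facts about the instance and inequalities between separable functions, and the latter have certificates of level one.

\section{Approximation Guarantees}

Stopping the search at a coarser resolution removes the dependence on both $n$ and $\kappa$.

\begin{corollary}[Multiplicative bound]\label{cor:rate}
For every PSD $\bQ$ of rank $r$ and every $\varepsilon\in(0,1)$, we have $\SA_d(\bQ)\le(1+\varepsilon)\OPT(\bQ)$ for some $d=\OO(r\log^3(2r)\log(2r/\varepsilon))$.
\end{corollary}

\begin{proof}
Without fields, all margins at $\bc=\mathbf{0}$ vanish and $s(\mathbf{0})=\OPT$. Lemma~\ref{lem:band} with $t=0$ gives $W^2\le4K^2r\,\OPT$. Apply Theorem~\ref{thm:upper} with $\delta=\varepsilon W/(8K^2r)$.
\end{proof}

The same level handles Hermitian perturbations of a low-rank signal, as studied in \cite{SLS26}. The relaxation is applied to the observed matrix, with no spectral truncation.

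\begin{corollary}[Perturbed low-rank objectives]\label{cor:noise}
Let $\bQ=\bQ^\star+\bH$, where $\bQ^\star$ is PSD of rank $r$ and $\bH$ is Hermitian. For $d$ as in Corollary~\ref{cor:rate},
\[
\SOS_d(\bQ)\le\OPT(\bQ)+\varepsilon\,\OPT(\bQ^\star)+2n\norm{\bH}_2 .
\]
\end{corollary}

\begin{proof}
We have $n\norm{\bH}_2-\bz^\dagger\bH\bz\in\Sigma_1$ and $\OPT(\bQ^\star)\le\OPT(\bQ)+n\norm{\bH}_2$. Add the certificate for $\bQ^\star$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Since a fixed-rank instance has only polynomially many candidates, one might expect a constant level to be exact. The next theorem shows that the logarithm is necessary, even with semidefinite constraints.

\begin{theorem}[Level lower bound]\label{thm:lower}
For every $K\ge2$ there are constants $c,C,n_0>0$ such that the following holds. For all $r\ge131$ and $n\ge\max\{n_0,r^2\}$, there is a nonzero PSD matrix $\bQ\in\CC^{n\times n}$ of rank at most $r$, with $\kappa\le n^C$, such that
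\[
\SOS_d(\bQ)\ge(1+n^{-C})\OPT(\bQ)\qquad\text{for all }1\le d\le cr\log n .
\]
\end{theorem}

\begin{proof}[Proof sketch]
A rank-one term and a linear field force a block of $N-1$ binary variables to be sorted, so that it encodes a number with $\Theta(\log N)$ digits. We use $\Theta(r)$ blocks. Let $\xi_1,\dots,\xi_m\in\{\pm1\}$ be the parities of all the digits, where $m=\Theta(r\log N)$ is odd. A further low-rank term makes the deficit equal to $(\sum_j\xi_j)^2-1$ on sorted inputs.

A bounded polynomial of degree at most $m/4$, evaluated on sorted blocks, is exponentially close to a sum of functions that each depend on fewer than $m/2$ digits. A low-level certificate would thus give an approximate certificate of level below $m/2$ for $(\sum_j\xi_j)^2\ge1/2$, contradicting \cite{Gri01,Lau03}. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

Taking $n=\lfloor(2\varepsilon)^{-1/C}\rfloor$ shows that relative error $\varepsilon$ requires $\Omega(r\log(1/\varepsilon))$ levels whenever $\varepsilon\le r^{-C'}$, for a suitable constant $C'$. In this range Corollary~\ref{cor:rate}, like Theorem~\ref{thm:upper}, is tight up to $\OO(\log^3r)$.

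\medskip\noindent\textbf{Arbitrary semidefinite relaxations.} The lower bound extends beyond hierarchies. Let $K=2$. An \emph{SDP relaxation of size $\sigma$} is a linear image of an affine section of the cone of $\sigma\times\sigma$ PSD matrices that contains $\bz\bz^\top$ for all $\bz\in\{\pm1\}^n$. As usual, this feasible set does not depend on the objective. It is exact for $\bQ$ if the maximum of $\mathrm{Re}\,\mathrm{tr}(\bQ\mathbf{X})$ over it is $\OPT(\bQ)$.

\begin{fact}[Lee, Raghavendra and Steurer \cite{LRS15}]\label{fact:lrs}
Let $h:\{\pm1\}^m\to\RR_{\ge0}$ with $h\notin\Sigma_d$. There is $c_h>0$ such that for all $n\ge2m$, the matrix $(h(\bz_I))$, indexed by $m$-subsets $I\subseteq[n]$ and $\bz\in\{\pm1\}^n$, has PSD rank at least $c_h(n/\log n)^{d/2}$.
\end{fact}

\begin{corollary}\label{cor:xc}
An SDP relaxation that is exact for all PSD objectives of rank at most $131$ has size $n^{\omega(1)}$.
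\end{corollary}

\begin{proof}
Fix $d$. Theorem~\ref{thm:lower} gives a matrix of rank at most $131$, of some order $m$, whose deficit $h$ is not in $\Sigma_d$. Placing this matrix on any $m$ of the $n$ coordinates preserves its rank. By the factorization theorem for semidefinite lifts \cite{GPT13,LRS15}, a relaxation of size $\sigma$ that is exact for all these objectives gives the matrix in Fact~\ref{fact:lrs} PSD rank at most $\sigma+1$. Since $d$ is arbitrary, the claim follows.
\end{proof}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Let $X=w(\BB_t(\bc))$. For each $i$ in the band, choose $a_i\ne z_i(\bc)$ with $\ell_{\bc,i}(a_i)\le tw_i$, and put $\bu_i=(a_i-z_i(\bc))\bv_i$. Then $\norm{\bu_i}\ge2\sin(\pi/K)w_i\ge4w_i/K$.

A uniform unit vector $\bg\in\RR^{2r}$ satisfies $\EE\max\{0,\langle\bg,\bu\rangle\}\ge\norm{\bu}/\sqrt{4\pi r}\ge\norm{\bu}/(4\sqrt r)$. Hence some subset $I$ of the band has $\norm{\sum_{i\in I}\bu_i}\ge X/(K\sqrt r)$. Let $\bz$ be obtained from $\bz(\bc)$ by setting $z_i=a_i$ for $i\in I$. By \eqref{eq:loss},
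\[
\frac X{K\sqrt r}\le\norm{\bp(\bz)-\bp(\bz(\bc))}\le\sqrt{L_{\bc}(\bz)}+\sqrt{s(\bc)}\le2\sqrt{s(\bc)+tX}.
\]
Thus $X^2\le4K^2r(s(\bc)+tX)$, which implies the first bound. The second follows since $2K\le K^2$.
\end{proof}

The \emph{conflict} of two guesses at coordinate $i$ is
\[
\phi_i(\bx,\by)=\frac1{w_i}\min_{a\in\AK}\bigl(\ell_{\bx,i}(a)+\ell_{\by,i}(a)\bigr).
\]
The next lemma gives a small sample that preserves conflicts for all pairs in a ball.

\begin{lemma}[Conflict-preserving sample]\label{lem:sample}
Let $\bc\in\CC^r$, $0<t\le2\rho$, $0<\zeta\le1\le\alpha$, and let $\BB\subseteq[n]$ satisfy $w(\BB)\le\alpha t$. Put
\[
\beta=\frac\zeta{32\alpha},\qquad m=\frac{12+256\ln(2/\beta)}\zeta,\qquad q_i=\min\Bigl\{1,\frac{mw_i}t\Bigr\},\qquad \hat w_i=\frac{w_i}{q_i}.
\]
There is a distribution on sets $S\subseteq\BB$ with $\Pr[i\in S]\le4q_i$ such that every $S$ in its support has $|S|\le4m\alpha$ and satisfies
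\begin{equation}\label{eq:sample}
\hat w\{i\in S:\phi_i(\bx,\by)\ge2t\}\ge\tfrac14\,w\{i\in\BB:\phi_i(\bx,\by)\ge4t\}-\zeta\rho^2/t
\end{equation}
for all $\bx,\by$ within distance $\rho$ of $\bc$.
\end{lemma}

\begin{proof}
\emph{Step 1: The distribution.} Include each $i\in\BB$ in $S$ independently with probability $q_i$. For $Y=(\bx,\by)\in\RR^{4r}$, define
\[
I(Y)=\{i\in\BB:\phi_i(Y)\ge3t\},\qquad G(Y)=\frac mt\Bigl(\frac12w(I(Y))-\hat w(I(Y)\cap S)\Bigr).
\]
Then $\EE_Se^{G(Y)}\le1$. Indeed, an index in $I(Y)$ contributes the factor $e^{q_i/2}(1-q_i+q_i/e)\le1$ if $q_i<1$, and the factor $e^{-mw_i/(2t)}$ otherwise.

Let $Y_0=(\bc,\bc)$, and let $\bg=(\bg_1,\bg_2)\sim\mathcal{N}(\mathbf 0,\sigma^2\mathbf{I}_{4r})$ with $\sigma^2=t^2/(128\ln(2/\beta))$. By Markov's inequality, the three bounds
\[
|S|\le4m\alpha,\qquad \hat w(S)\le4\alpha t,\qquad \EE_{\bg}\,e^{G(Y_0+\bg)}\le4
\]
hold together with probability at least $1/4$. We condition on this event, so that $\Pr[i\in S]\le4q_i$. Fix any $S$ in the event.

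\emph{Step 2: Change of measure.} The relative entropy of the law of $Y+\bg$ with respect to that of $Y_0+\bg$ is $\norm{Y-Y_0}^2/(2\sigma^2)\le\rho^2/\sigma^2$. Changing measure and applying Jensen's inequality gives
\[
\EE_{\bg}\,G(Y+\bg)\le\ln\EE_{\bg}\,e^{G(Y_0+\bg)}+\rho^2/\sigma^2\le\ln4+\rho^2/\sigma^2.
\]

\emph{Step 3: Removing the noise.} By \eqref{eq:lip}, $|\phi_i(Y+\bg)-\phi_i(Y)|\le4(|\bv_i^\dagger\bg_1|+|\bv_i^\dagger\bg_2|)/w_i$. This exceeds $t$ with probability at most $2e^{-t^2/(128\sigma^2)}=\beta$. Therefore
\begin{align*}
\EE_{\bg}\,w(I(Y+\bg))&\ge(1-\beta)\,w\{i\in\BB:\phi_i(Y)\ge4t\},\\
\EE_{\bg}\,\hat w(I(Y+\bg)\cap S)&\le\hat w\{i\in S:\phi_i(Y)\ge2t\}+4\beta\alpha t.
\end{align*}
Substituting into Step~2 proves \eqref{eq:sample} with the error term $4\beta\alpha t+(t/m)(\ln4+\rho^2/\sigma^2)$. Since $t^2\le4\rho^2$, each of its two summands is at most $\zeta\rho^2/(2t)$.
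\end{proof}

\section{Omitted Material from Section~\ref{sec:upper}}

Throughout this appendix, $\lambda=1+\log_2(6400K\sqrt r)$. Note that $|T_\rho|\le\lambda$ for every $\rho$.

\subsection{Proof of Lemma~\ref{lem:halve}}\label{app:halve}

If $\mathcal{C}$ is empty, there is nothing to prove. Otherwise \eqref{eq:triangle} gives
\begin{equation}\label{eq:center}
s(\bc)\le L_{\bc}(\bz(\bx))\le2s(\bx)+2\rho^2\le3\rho^2\qquad\text{for all }\bx\in\mathcal{C}.
\end{equation}
All margins and bands below are taken at $\bc$. By Lemma~\ref{lem:band},
\begin{equation}\label{eq:bandrho}
w(\BB_t)\le4K^2rt+4K\sqrt r\rho .
\end{equation}

\emph{Step 1: Parameters and depth.} For $t\in T_\rho$, \eqref{eq:bandrho} gives $w(\BB_{1920t})\le\alpha t$ with $\alpha=20480K^2r$. We apply Lemma~\ref{lem:sample} with this $\alpha$ and $\zeta=1/(1280\lambda)$. Then $m=\OO(\log^2(2r))$, and the depth is at most $4\lambda m\alpha=\OO(r\log^3(2r))$. The score $R$ takes finitely many values, so it has a minimizer on $\mathcal{C}$.

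\emph{Step 2: Distant guesses conflict.} Let $\bx,\by\in\mathcal{C}$ with $\norm{\bx-\by}>\rho/2$, and write $\phi_i=\phi_i(\bx,\by)$. By \eqref{eq:loss}, $L_{\bx}+L_{\by}\ge\norm{\bx-\by}^2/2$ everywhere. Minimizing over $\bz$ gives
\[
\sum_iw_i\phi_i\ge\rho^2/8-s(\bx)-s(\by)\ge\rho^2/10 .
\]
Also, $\phi_i\le\ell_{\by,i}(z_i(\bx))/w_i\le8\rho$ by \eqref{eq:lip}. We now discard two groups of indices.

If $\phi_i>0$, then $z_i(\bx)\ne z_i(\by)$, so one of the two differs from $z_i(\bc)$. By \eqref{eq:center},
\[
\sum_{i:\,\phi_i>0}w_i\mu_i\le L_{\bc}(\bz(\bx))+L_{\bc}(\bz(\by))\le6\rho^2 .
\]
Hence the indices with $\mu_i>240\phi_i$ contribute at most $\rho^2/40$ to $\sum_iw_i\phi_i$.

Put $\tau=\rho/(400K\sqrt r)$. The other indices with $\phi_i<\tau$ lie in $\BB_{240\tau}$. By \eqref{eq:bandrho}, they contribute at most $960K^2r\tau^2+4K\sqrt r\rho\tau\le\rho^2/40$.

The remaining indices contribute at least $\rho^2/20$. For each of them, the power of two $t$ with $4t\le\phi_i<8t$ belongs to $T_\rho$, and $\mu_i\le1920t$. Therefore
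\begin{equation}\label{eq:conflict}
\sum_{t\in T_\rho}t\cdot w\{i\in\BB_{1920t}:\phi_i\ge4t\}\ge\rho^2/160 .
\end{equation}

\emph{Step 3: The sample detects the conflict.} If $\phi_i\ge2t$, then whatever the value of $z_i$, one of $\ell_{\bx,i}(z_i)$ and $\ell_{\by,i}(z_i)$ is at least $tw_i$. By \eqref{eq:sample} and \eqref{eq:conflict}, on every run,
\[
R(\bx)+R(\by)\ge\rho^2/640-\lambda\zeta\rho^2=\rho^2/1280 .
\]

\emph{Step 4: Conclusion.} Fix $\bx\in\mathcal{C}$. Since $R(\bc^+)\le R(\bx)$, Step~3 shows that
\[
\rho^2\,\ind\bigl[\norm{\bc^+-\bx}>\rho/2\bigr]\le2560\,R(\bx)
\]
on every run. Both sides are determined by the run, so \eqref{eq:average} applies with $a=0$. Finally, the sets $S_t$ are drawn independently of $\bz$, and $\hat w_{t,i}\Pr[i\in S_t]\le4w_i$. Hence $\EE\, R(\bx)\le_1 4\sum_{t\in T_\rho}\Lambda_{\bx,t}$. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

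\emph{Step 1: The algorithm.} Let $\rho_j=2^{1-j}W$, so that $\rho_J\le\delta$. Start at $\bc_0=\mathbf{0}$ and set $\bc_{j+1}=\textsc{Halve}(\bc_j,\rho_j)$ for $0\le j<J$. If $s(\bc_J)>3\rho_J^2$, put $H=\emptyset$ and output $\hat\bc=\bc_J$. Otherwise read the coordinates in
\[
H=\{i\in\BB_{4\rho_J}(\bc_J):w_i\ge\delta\}.
\]
Lemma~\ref{lem:band} gives $|H|\le18K^2r$. Let $\tilde\bz$ agree with $\bz$ on $H$ and with $\bz(\bc_J)$ elsewhere. Output the projection $\hat\bc$ of $\bp(\tilde\bz)$ onto the ball of radius $\rho_J$ about $\bc_J$. The depth is at most $D_1=JD_0+18K^2r$, and $\norm{\hat\bc-\bc_j}\le2\rho_j$ for all $j\le J$.

\emph{Step 2: A bound on every run.} Fix $\bx$. For $j<J$, let $E_j$ be the event that $\norm{\bc_j-\bx}\le\rho_j$, $s(\bx)\le\rho_j^2/100$ and $\norm{\bc_{j+1}-\bx}>\rho_{j+1}$. We claim that
\begin{equation}\label{eq:run}
\norm{\hat\bc-\bx}^2\le9\sum_{j<J}\rho_j^2\,\ind[E_j]+900\,s(\bx)+\sum_{i\in H}\ell_{\bx,i}(z_i)+4\eta .
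\end{equation}
If $\norm{\bx}>\rho_0=2W$, then $s(\bx)\ge(\norm{\bx}-W)^2\ge\norm{\bx}^2/4$ and $\norm{\hat\bc-\bx}\le3\norm{\bx}$, so \eqref{eq:run} holds.

Otherwise, let $j\le J$ be the largest index with $\norm{\bc_j-\bx}\le\rho_j$. Then $\norm{\hat\bc-\bx}\le3\rho_j$. This proves \eqref{eq:run} if $s(\bx)>\rho_j^2/100$. If $s(\bx)\le\rho_j^2/100$ and $j<J$, then $E_j$ occurs and \eqref{eq:run} holds again.

In the remaining case, $j=J$ and \eqref{eq:triangle} gives $s(\bc_J)\le3\rho_J^2$. Since $\bx$ lies in the ball onto which we project,
\[
\norm{\hat\bc-\bx}^2\le\norm{\bp(\tilde\bz)-\bx}^2\le L_{\bx}(\tilde\bz)
=s(\bx)+\sum_{i\in H}\ell_{\bx,i}(z_i)+\sum_{i\notin H}\ell_{\bx,i}(z_i(\bc_J)).
\]
By \eqref{eq:lip}, a term of the last sum vanishes if $i\notin\BB_{4\rho_J}(\bc_J)$. Every other term has $w_i<\delta$ and is at most $4\delta w_i$. The last sum is thus at most $4\eta$.

\emph{Step 3: Averaging.} Applying \eqref{eq:average} to \eqref{eq:run} gives
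\[
\EE\norm{\hat\bc-\bx}^2\le_{D_1+1}9\sum_{j<J}\rho_j^2\Pr[E_j]+900L_{\bx}+4\eta .
\]
Given a run of the first $j$ stages, either $E_j$ is impossible or Lemma~\ref{lem:halve} applies. Averaging over these runs yields $\rho_j^2\Pr[E_j]\le_{D_1}10240\sum_{t\in T_{\rho_j}}\Lambda_{\bx,t}$.

Each power of two lies in at most $\lambda$ of the sets $T_{\rho_j}$. Summing a geometric series in each coordinate shows that $\sum_t\Lambda_{\bx,t}\le_1 2L_{\bx}$, where $t$ ranges over all powers of two. Hence
\[
\EE\norm{\hat\bc-\bx}^2\le_{D_1+1}\OO(\lambda)(L_{\bx}+\eta).
\]
The lemma follows by averaging \eqref{eq:triangle} with $\bc=\hat\bc$. \qed

\subsection{Proof of Lemma~\ref{lem:refine}}\label{app:refine}

\emph{Step 1: Sampling probabilities.} Put $t_0=\max\{\delta,\sqrt{s(\bc)/r}\}$ and $t_i=\max\{t_0,\mu_i(\bc)\}$. By Lemma~\ref{lem:band}, the indices with $2^jt_0\le t_i<2^{j+1}t_0$ contribute at most $10K^2r$ to $\sum_iw_i/t_i$, for each $j\ge0$. The indices with $t_i\ge2^Jt_0\ge2W$ contribute at most $1/2$ in total. Thus
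\[
\sum_iw_i/t_i\le Z:=11K^2rJ .
\]
Let $H=\{i:w_i\ge t_i\}$, so that $|H|\le Z$. For $i\notin H$, put $q_i=w_i/(t_iZ)$. Set $M=\lceil20K^2Z\Gamma\rceil$ and $D_2=Z+M$.

\emph{Step 2: The estimator.} Write $\bu_i=(z_i-z_i(\bc))\bv_i$. Read the coordinates in $H$ and compute $\by=\bp(\bz(\bc))+\sum_{i\in H}\bu_i$. Draw $M$ independent samples. Each equals $\bu_i/q_i$ with probability $q_i$ for $i\notin H$, and $\mathbf{0}$ with the remaining probability. Output $\by$ plus their average. This output $\bx$ is an unbiased estimator of $\bp(\bz)$, so
\[
\EE\norm{\bp(\bz)-\bx}^2=\frac{\mathcal{V}-\norm{\bp(\bz)-\by}^2}M,\qquad
\mathcal{V}:=\sum_{i\notin H}\frac{\norm{\bu_i}^2}{q_i}.
\]
Using \eqref{eq:loss} for both $\bx$ and $\by$, we obtain the identity
\begin{equation}\label{eq:identity}
\EE\, L_{\bx}=\Bigl(1+\frac1M\Bigr)F+\frac{\mathcal{V}}M-\frac{L_{\by}}M .
\end{equation}
As $\by$ depends only on the coordinates in $H$, the function $\bz\mapsto L_{\by}(\bz)$ lies in $\JJ_{|H|+1}$.

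\emph{Step 3: The variance.} We have $\mathcal{V}\le4Z\sum_{i\notin H}w_it_i\,\ind[z_i\ne z_i(\bc)]$. A term of this sum with $t_i=\mu_i(\bc)$ is at most $\ell_{\bc,i}(z_i)$. Every other index has $t_i=t_0>w_i$ and lies in $\BB_{t_0}(\bc)$. These indices contribute at most $\eta$ if $t_0=\delta$, and at most $5K^2rt_0^2=5K^2s(\bc)$ otherwise. Hence $\mathcal{V}\le20K^2Z(L_{\bc}+\eta)$. Both sides are separable, so $\mathcal{V}/M\le_1(L_{\bc}+\eta)/\Gamma$. Substituting into \eqref{eq:identity} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Useful Facts}

\begin{fact}[Grigoriev \cite{Gri01}, Laurent \cite{Lau03}]\label{fact:gl}
For odd $m\ge3$, there is a function $\psi:\{\pm1\}^m\to\RR$ such that, for uniform $\xi$, we have $\EE\,\psi=1$, $\EE[\psi\cdot(\sum_j\xi_j)^2]=0$, and $\EE[\psi\, q^2]\ge0$ for every real polynomial $q$ of degree less than $m/2$.
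\end{fact}

The positivity condition bounds every Fourier coefficient of $\psi$ of degree below $m$ by $1$ in absolute value. The coefficient of degree $m$ can be set to zero. We may therefore assume $|\psi|\le2^m$.

\begin{fact}[Chebyshev]\label{fact:cheb}
A real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $(3+\sqrt8)^d\le6^d$ at the point $3$.
\end{fact}

\subsection{The Binary Instance}

Fix $B=2^{160}$ and odd integers $k\ge65$ and $J\ge1$. Put $N=B^J$ and $m=kJ$. The variables are $y_{a,i}\in\{\pm1\}$ for blocks $a\in[k]$ and positions $i\in[N-1]$, and we write $x_{a,i}=(1+y_{a,i})/2$.

For $\bs\in\{0,\dots,N-1\}^k$, the \emph{sorted input} $\by(\bs)$ has $x_{a,i}=\ind[i\le s_a]$. Let $s_{a,1},\dots,s_{a,J}$ be the base-$B$ digits of $s_a$, most significant first. Put $\xi_{a,j}=(-1)^{s_{a,j}}$ and $\sigma(s_a)=\sum_j\xi_{a,j}$. Any function $h$ on $\{0,\dots,N-1\}$ has the affine extension
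\[
h^{[a]}=h(0)+\sum_i\bigl(h(i)-h(i-1)\bigr)x_{a,i},
\]
which equals $h(s_a)$ at $\by(\bs)$. Define
\[
I_a=\sum_i(2i-1)x_{a,i}-\Bigl(\sum_ix_{a,i}\Bigr)^2,\qquad
g=k\sum_a(\sigma^2)^{[a]}-\sum_{a<a'}\bigl(\sigma^{[a]}-\sigma^{[a']}\bigr)^2-1,
\]
and $G=10m^2N^2\sum_aI_a+g$.

The integer $I_a\in[0,N^2]$ vanishes exactly when block $a$ is sorted. Since $|\sigma^{[a]}|\le2JN$ and $|(\sigma^2)^{[a]}|\le J^2N$, we have $|g|\le10m^2N^2$. So $G\ge0$ on unsorted inputs. On sorted inputs,
\begin{equation}\label{eq:parity}
G(\by(\bs))=\Bigl(\sum_{a,j}\xi_{a,j}\Bigr)^2-1 .
\end{equation}
As $m$ is odd, $\min G=0$. Moreover, $G+1/2\le U^2:=21m^3N^4$, and the quadratic part of $-G$ is PSD of rank at most $2k$.

\subsection{Polynomials on Sorted Inputs}

The first $j$ digits of $s_a$ confine it to an interval $[u,u+B^{J-j}-1]$. They determine all variables of block $a$ except those with positions in $O_j=\{u+1,\dots,u+B^{J-j}-1\}$. We have $[N-1]=O_0\supseteq\dots\supseteq O_J=\emptyset$, and distinct prefixes of length $j$ give disjoint sets $O_j$. We say that the variables in $O_{j-1}\setminus O_j$ are \emph{decided at} $(a,j)$. Both this set and the values of $\by(\bs)$ on it depend only on the first $j$ digits of $s_a$.

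Let $S$ be a multilinear polynomial of degree at most $d$ with coefficients in a real Euclidean space. For $A\subseteq[k]\times[J]$, let $S_A(\bs)$ be the sum of those terms of $S(\by(\bs))$ whose variables are decided at exactly the set of pairs $A$. Then
\[
S(\by(\bs))=\sum_{|A|\le d}S_A(\bs),
\]
and $S_A$ depends only on the digits indexed by $\bar A=\{(a,j'):j'\le j\text{ for some }(a,j)\in A\}$.

\begin{lemma}[Decay with depth]\label{lem:decay}
If $\norm{S}\le U$ on the cube, then $\EE_{\bs}\norm{S_A(\bs)}^2\le36^dU^2B^{|A|-|\bar A|}$ for uniform $\bs$.
\end{lemma}

\begin{proof}
Fix the digits indexed by $A$. A \emph{node} $\nu$ consists of a pair $(a,j)\in A$ and a prefix of $s_a$ of length $j$ that agrees with the fixed digits. Let $\by^\nu$ record the variables that this prefix decides at $(a,j)$, with zeros elsewhere.

\emph{Distinct nodes have disjoint supports.} This is clear for different blocks. Take two nodes in one block, with lengths $j\le j'$. If their first $j-1$ digits differ, the supports lie in disjoint sets $O_{j-1}$. Otherwise their first $j$ digits agree, because digit $j$ is fixed, and so $j<j'$. The second support then lies in $O_j$, which the first avoids.

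\emph{Superposition.} For $\epsilon\in\{0,1\}^{\text{nodes}}$, the vector $\sum_\nu\epsilon_\nu\by^\nu$ therefore has entries in $\{0,\pm1\}$. Let $P(\epsilon)$ be the multilinear polynomial that agrees with $S(\sum_\nu\epsilon_\nu\by^\nu)$ at these points. It has degree at most $d$. By multilinearity of $S$ and $P$, it satisfies $\norm{P}\le U$ on $[0,1]^{\text{nodes}}$.

For $\epsilon\in\{\pm1\}^{\text{nodes}}$, the line $t\mapsto\frac12\ind+\frac t3(\epsilon-\frac12\ind)$ stays in $[0,1]^{\text{nodes}}$ for $|t|\le1$ and reaches $\epsilon$ at $t=3$. Applying Fact~\ref{fact:cheb} to the inner product of $P$ with each unit vector gives $\norm{P(\epsilon)}\le6^dU$. By Parseval's identity, the squared norms of the coefficients of $P$ sum to at most $36^dU^2$.

Each of the $B^{|\bar A|-|A|}$ choices of the remaining digits in $\bar A$ selects one node for each element of $A$. The coefficient in $P$ of the product of these nodes' variables is $S_A(\bs)$. Different choices give different products, because the longest node in each block records the whole prefix. Averaging over the choices, and then over the fixed digits, proves the lemma.
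\end{proof}

\begin{lemma}\label{lem:notsos}
If $d\le m/4$, then $G+1/2\notin\Sigma_d$.
\end{lemma}

\begin{proof}
Suppose that $G+1/2=\norm{S}^2$ on the cube, with $S$ as above. Then $\norm{S}\le U$. Write $S(\by(\bs))=S_{\rm lo}+S_{\rm hi}$, where $S_{\rm lo}$ collects the terms $S_A$ with $|\bar A|<m/2$. There are at most $2^m$ sets $A$, so Lemma~\ref{lem:decay} gives
\[
\bigl(\EE\norm{S_{\rm hi}}^2\bigr)^{1/2}\le2^m6^{m/4}B^{-m/8}U\le\theta U,\qquad \theta:=4^mB^{-m/8}\le1.
\]
For uniform $\bs$, the parities $\xi_{a,j}$ are uniform and independent of the quotients $\lfloor s_{a,j}/2\rfloor$. Once the quotients are fixed, $S_{\rm lo}$ is a polynomial in $\xi$ of degree less than $m/2$. By Fact~\ref{fact:gl} and \eqref{eq:parity},
\[
\EE\bigl[\psi(\xi)\norm{S_{\rm lo}}^2\bigr]\ge0,\qquad \EE\bigl[\psi(\xi)\norm{S(\by(\bs))}^2\bigr]=-1/2 .
\]
On the other hand, $\norm{S}^2-\norm{S_{\rm lo}}^2=2\langle S,S_{\rm hi}\rangle-\norm{S_{\rm hi}}^2$. Since $N^4=B^{4m/k}\le B^{m/16}$, the two expectations differ by at most
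\[
2^m\cdot3\theta U^2=63m^38^mN^4B^{-m/8}\le63m^32^{-7m}<1/2 .
\]
This is a contradiction.
\end{proof}

\subsection{Passing to the Roots of Unity}

Given $r$ and $n$, let $k$ be the largest odd integer with $2k+1\le r$, and let $J$ be the largest odd integer with $B^J\le\sqrt n$. Take $n_0=B^2$. Then $k\ge65$, $m=\Omega(r\log n)$ and $k(N-1)+1\le n$. Write $-G(\by)=\norm{\bA\by}^2+\mathbf{b}^\top\by+b_0$ with $\bA$ real and of rank at most $2k$. All coefficients are at most $n^{\OO(1)}$ in absolute value.

\emph{Restricting to two labels.} Let $\chi=e^{\mathrm{i}\pi/K}$. Identify $\by$ with the vector $\bz\in\{1,\chi^2\}^{k(N-1)}$ given by $\bar\chi z_i=\cos(\pi/K)+\mathrm{i}\sin(\pi/K)\,y_i$. On $\AK^{k(N-1)}$, define
\[
f_1(\bz)=\frac{\norm{\bA\bz}^2}{\sin^2(\pi/K)}+\sum_i\Bigl(\frac{b_i\,\mathrm{Im}(\bar\chi z_i)}{\sin(\pi/K)}+R\,\mathrm{Re}(\bar\chi z_i)\Bigr).
\]
On the two-label vectors, $f_1$ equals $-G(\by)$ plus a constant. The function $\mathrm{Re}(\bar\chi a)$ is maximized over $\AK$ exactly at $a\in\{1,\chi^2\}$, with a gap that depends only on $K$. Hence, for a suitable $1\le R\le n^{\OO(1)}$, all maximizers of $f_1$ use only these two labels. On the two-label vectors we then have $\max f_1-f_1=G$.

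\emph{Absorbing the linear term.} Write the sum in $f_1$ as $\mathrm{Re}(\boldsymbol\beta^\dagger\bz)$, and put $M=\norm{\boldsymbol\beta}_1\ge1$. With one more variable $z_0$, let $\bQ$ be the PSD matrix of the form
\[
f_2(z_0,\bz)=\frac{\norm{\bA\bz}^2}{\sin^2(\pi/K)}+\Bigl|Mz_0+\frac{\boldsymbol\beta^\dagger\bz}{2M}\Bigr|^2,
\]
padded with zeros to order $n$. Its rank is at most $2k+1\le r$, and its nonzero diagonal entries lie in $[1,n^{\OO(1)}]$. The form is invariant under multiplying all variables by a root of unity, and
\[
f_2(1,\bz)=f_1(\bz)+M^2+|\boldsymbol\beta^\dagger\bz|^2/(4M^2).
\]
The last term lies in $\Sigma_1$ and is at most $1/4$. Thus $\OPT(\bQ)\le\max f_1+M^2+1/4$.

Suppose that $\OPT(\bQ)+1/4-f_2\in\Sigma_d$ for some $1\le d\le m/4$. Setting $z_0=1$, and adding that last term and a nonnegative constant, gives $\max f_1+1/2-f_1\in\Sigma_d$. Restricting to the two-label vectors gives $G+1/2\in\Sigma_d$, which contradicts Lemma~\ref{lem:notsos}. Therefore $\SOS_d(\bQ)\ge\OPT(\bQ)+1/4$. Since $\OPT(\bQ)\le n^{\OO(1)}$, Theorem~\ref{thm:lower} follows. \qed

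\end{document}
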